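\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Policy Gradient with Greedy Critics for\\ Reinforcement Learning with General Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the objective of an agent is a convex function of its occupancy measure, the policy gradient is given by the current policy's Q-value for a pseudo-reward. The algorithm proposed by Kumar, Wang, Levy and Mannor alongside this formula learns the \emph{optimal} Q-value instead. We ask how greedy the critic may be. We show that a Q-learning critic fails in every MDP that is not a contextual bandit: for some strongly convex utility, the policy oscillates forever from an open set of initializations, even with exact values. We then find the exact amount of greediness that natural policy gradient tolerates. Suppose the critic evaluates a policy within $\chi^2$-divergence $\rho^2$ of the actor at every state. Convergence to the optimum is guaranteed for all MDPs with discount $\gamma$ and all convex utilities if and only if $\gamma(1+\rho^2)\le1$. In that range the last iterate converges at rate $O(\log t/t)$, with no error floor.
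\end{abstract}

\section{Introduction}
In Reinforcement Learning (RL) with general utilities, an agent minimizes a function $f$ of its occupancy measure $\mu^\pi$. Linear RL is the case of linear $f$, while imitation and exploration lead to convex $f$ \cite{hazan,zhang,zahavy}. Kumar et al.\ \cite{kumar} showed that the gradient of $f(\mu^\pi)$ is the usual policy gradient for the pseudo-reward $R_\pi=\nabla f(\mu^\pi)$.

Their theorem and their algorithm use different critics. The theorem involves $Q^\pi_{R_\pi}$. Their Algorithm~1 bootstraps with $\min_aQ(s',a)$, so it targets $Q^*_{R_\pi}$. The change looks harmless. The interior rest points are still exactly the minimizers of a convex $f$. In Linear RL, a critic that is greedier than the actor has convergence guarantees and can help in practice \cite{oren}. This raises a question: \emph{how greedy can the critic be when the utility is not linear?}

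We answer it for tabular softmax policies with exact occupancies and values. Theorem~\ref{thm:safe} proves global convergence when the evaluated policy stays in a $\chi^2$-ball around the actor, of squared radius $(1-\gamma)/\gamma$. Theorem~\ref{thm:sharp} shows that every larger radius fails. Theorem~\ref{thm:q} shows that Q-learning fails in every MDP where actions affect transitions.

\section{Background and Notations}
\textit{Notations.} We write $x^\pm=\max\{\pm x,0\}$, and $|\cdot|$ for the Euclidean norm. The $\chi^2$-divergence is $\chi^2(\sigma\|\pi)=\sum_a(\sigma_a-\pi_a)^2/\pi_a$.

We consider a finite MDP with kernel $P$, discount $\gamma\in(0,1)$ and initial distribution $q$, where $q_{\min}=\min_sq(s)>0$. Action sets may depend on the state. A policy $\pi$ has state kernel $P^\pi$, occupancy measure $\mu^\pi(s,a)=\sum_n\gamma^n\Pr(s_n=s,a_n=a)$ and state occupancy $d^\pi(s)=\sum_a\mu^\pi(s,a)$. The occupancy measures form a polytope $\mathcal K$. The utility $f$ is convex and continuous on $\mathcal K$, and continuously differentiable near every strictly positive occupancy measure. It has a minimizer $\mu^*$, with policy $\pi^*$, state occupancy $d^*$ and value $f^*$.

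As in \cite{kumar}, the pseudo-reward $R=\nabla f(\mu^\pi)$ is a cost. Let $Q^\sigma,V^\sigma$ be the values of a policy $\sigma$ for $R$, and let $A^\pi=Q^\pi-V^\pi$. The policy gradient theorem \cite[Theorem~1]{kumar} states that, along a path of policies,
\begin{equation}\label{eq:pg}
\frac{d}{dt}f(\mu^\pi)=\sum_{s,a}d^\pi(s)\,\dot\pi(a|s)\,A^\pi(s,a).
\end{equation}

The actor is $\pi_s=\pi(\cdot|s)=\operatorname{softmax}\theta(s,\cdot)$. The critic evaluates a \emph{target} policy $\sigma$, and gives the actor
\[
z(s,a)=Q^\sigma(s,a)-\langle\pi_s,Q^\sigma(s,\cdot)\rangle .
\]
We study two actors:
\[
\text{natural: }\ \dot\theta(s,a)=-z(s,a),\qquad\qquad
\text{vanilla: }\ \dot\theta(s,a)=-w^\pi(s)\,\pi(a|s)\,z(s,a).
\]
Here $w^\pi(s)$ is positive and smooth on the closed set of policies. Examples are $d^\pi$ and, if all policies are irreducible, the stationary distribution. The vanilla actor is the mean of the actor step in \cite{kumar}.

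The \emph{$\rho$-greedy critic} is the fixed point of the contraction
\[
Q(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\min_{\chi^2(\sigma_{s'}\|\pi_{s'})\le\rho^2}\langle\sigma_{s'},Q(s',\cdot)\rangle ,
\]
and its target is a minimizing $\sigma$. It equals $Q^\pi$ for $\rho=0$. For $\rho=\infty$ it is the \emph{Q-learning critic} $Q^*$. We say that a trajectory \emph{oscillates} if $\pi_t$ has no limit and $\liminf_tf(\mu^{\pi_t})>f^*$.

\section{Policy Gradient with an Off-Policy Critic}
We first compare $z$ with the true advantage. Drop the superscript in $\mu^\pi$ and $d^\pi$, and put $\|z\|^2=\sum_{s,a}\mu z^2$ and $\|g\|_d^2=\sum_sd\,g^2$. The gain of the target over the actor is
\[
g(s)=\langle\pi_s-\sigma_s,Q^\sigma(s,\cdot)\rangle=\langle\pi_s-\sigma_s,z(s,\cdot)\rangle .
\]
If $\chi^2(\sigma_s\|\pi_s)\le\rho^2$ for all $s$, then Cauchy--Schwarz gives $\|g\|_d\le\rho\|z\|$. The difference $W=V^\pi-V^\sigma$ satisfies $W=g+\gamma P^\pi W$, and $Q^\pi-Q^\sigma=\gamma PW$. Hence
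\begin{equation}\label{eq:bias}
A^\pi=z+\mathcal Bg,\qquad (\mathcal Bg)(s,a)=\gamma(PW)(s,a)-\gamma(P^\pi W)(s),\qquad W=(I-\gamma P^\pi)^{-1}g .
\end{equation}
Although $W$ can be $1/(1-\gamma)$ times larger than $g$, the bias $\mathcal Bg$ costs only the square root of this factor.

\begin{lemma}\label{lem:var}
Let $\bar\gamma=\gamma(1-(1-\gamma)q_{\min})<\gamma$. Then $\|\mathcal Bg\|^2\le\frac{\bar\gamma}{1-\bar\gamma}\|g\|_d^2$.
\end{lemma}
\begin{proof}
We use Jensen's inequality, the flow equation $\gamma\sum_{s,a}\mu(s,a)P(\cdot|s,a)=d-q$, and $q\ge(1-\gamma)q_{\min}d$. They give
\begin{align*}
\|\mathcal Bg\|^2&=\gamma^2\|PW\|^2-\|\gamma P^\pi W\|_d^2\le\gamma\sum_s(d-q)W^2-\|W-g\|_d^2\\
&\le\bar\gamma\|W\|_d^2-\|W-g\|_d^2=\frac{\bar\gamma}{1-\bar\gamma}\|g\|_d^2-(1-\bar\gamma)\Big\|W-\frac{g}{1-\bar\gamma}\Big\|_d^2 .\qedhere
\end{align*}
\end{proof}

Put $\delta=f(\mu)-f^*$ and $K=\sum_sd^*(s)\,\mathrm{KL}(\pi_s^*\|\pi_s)$. We can now state the convergence theorem.

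\begin{theorem}[Convergence with an off-policy critic]\label{thm:safe}
Let $\rho>0$ and $\gamma(1+\rho^2)\le1$, so that $\kappa=1-\rho\sqrt{\bar\gamma/(1-\bar\gamma)}>0$. Consider any trajectory of the natural actor whose time-varying targets satisfy $\chi^2(\sigma_s\|\pi_s)\le\rho^2$ at every state. Then $\dot\delta\le-\kappa\|z\|^2$, and
\[
\delta_t\le\frac{2K_0+A\max\{1,\log(\delta_0t/A)\}}{t},\qquad A=\frac{4\rho^2}{(1-\gamma)^2q_{\min}\kappa}.
\]
If $g\ge0$ at all times, as for the $\rho$-greedy critic, one may take $A=\rho^2/((1-\gamma)\kappa)$.
\end{theorem}
\begin{proof}
The natural actor has $\dot\pi=-\pi z$. By \eqref{eq:pg}, \eqref{eq:bias} and Lemma~\ref{lem:var},
\begin{equation}\label{eq:descent}
\dot\delta=-\sum_{s,a}\mu\,z\,A^\pi\le-\|z\|^2+\|z\|\,\|\mathcal Bg\|\le-\kappa\|z\|^2 .
\end{equation}
For any $\nu\in\mathcal K$ with state occupancy $d_\nu$, telescoping gives
\[
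\langle\nu,R\rangle-\langle q,V^\sigma\rangle=\langle\nu,Q^\sigma-V^\sigma\rangle=\langle\nu,z\rangle+\langle d_\nu,g\rangle .
\]
Subtract the cases $\nu=\mu^*$ and $\nu=\mu$, and use $\langle\mu,z\rangle=0$. We get
\begin{equation}\label{eq:kl}
\dot K=\langle\mu^*,z\rangle=\langle\mu^*-\mu,R\rangle+\langle d-d^*,g\rangle\le-\delta+\sqrt{A\kappa}\,\|z\| .
\end{equation}
The first term was bounded by convexity. The second is at most $2\|g\|_\infty/(1-\gamma)$, where $\|g\|_\infty\le\|g\|_d/\sqrt{q_{\min}}$. If $g\ge0$, it is at most $\langle d,g\rangle\le\|g\|_d/\sqrt{1-\gamma}$.

While $\delta>0$, inequalities \eqref{eq:descent} and \eqref{eq:kl} yield
\[
\dot K\le-\delta+\sqrt{-A\dot\delta}\le-\frac\delta2-\frac A2\,\frac{\dot\delta}{\delta}.
\]
Since $K\ge0$ and $\delta$ is nonincreasing, integration gives $t\delta_t\le2K_0+A\log(\delta_0/\delta_t)$. Either $\delta_t\le A/t$, or the logarithm is at most $\log(\delta_0t/A)$.
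\end{proof}

Note that $\kappa\ge1-\rho\sqrt{\gamma/(1-\gamma)}$, and that $K_0\le\log|\mathcal A|/(1-\gamma)$ for the uniform initial policy, where $|\mathcal A|$ is the largest number of actions. So, strictly below the threshold, the bound for the $\rho$-greedy critic does not depend on the number of states or on $q$.

\section{Sharpness of the Threshold}
Lemma~\ref{lem:var} is nearly tight on a long chain in which the agent may stop or continue. Let the actor continue with probability $1/(1+\rho^2)$. Then the target ``always continue'' lies exactly on the boundary of the $\chi^2$-ball. Above the threshold, the critic's credit for continuing builds up along the chain, and the update can increase $f$.

A temporary increase does not by itself prevent convergence. For linear $f$ the Q-learning critic is constant, and the natural actor $\pi_t\propto\pi_0e^{-tQ^*}$ converges regardless. We show that a convex utility can steer the actor back to the increasing direction again and again.

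\begin{theorem}[Oscillation above the threshold]\label{thm:sharp}
Let $\rho<\infty$ and $\gamma(1+\rho^2)>1$. There are an MDP with discount $\gamma$ and at most two actions per state, and a strongly convex $f$ with Lipschitz gradient on $\mathcal K$, for which the natural actor with the $\rho$-greedy critic oscillates from a nonempty open set of initial parameters.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It rests on a planar construction, given in Appendix~\ref{app:plane}, in which the orbits spiral away from the minimizer of a strongly convex function.

\section{Policy Gradient with a Q-Learning Critic}
The Q-learning critic needs no special MDP to fail. Suppose the actor almost never takes some action, and so is slow to learn it. The critic assumes that this action is taken as soon as it looks good, and the actor at another state responds to that assumption. Call an MDP a \emph{contextual bandit} if $P(\cdot|s,a)$ does not depend on $a$.

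\begin{theorem}[Q-learning critics fail outside contextual bandits]\label{thm:q}
Fix any $\gamma\in(0,1)$, any MDP with at least two actions per state, and either actor. Use the Q-learning critic. If the MDP is a contextual bandit, then $z=A^\pi$, so the update is the exact one. Otherwise there is a strongly convex $f$ with Lipschitz gradient on $\mathcal K$ such that:
\begin{enumerate}
\item[(a)] the trajectory oscillates from a nonempty open set of initial parameters;
\item[(b)] with two states and two actions, it oscillates from every initial policy other than $\pi^*$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(c)] for the natural actor and any prescribed bounded set of initial parameters, $f$ can be chosen so that the trajectory oscillates from every point of that set.
\end{enumerate}
\end{theorem}

The statement about contextual bandits holds because $\mathcal B=0$ in \eqref{eq:bias}. The rest is proved in Appendix~\ref{app:q}.

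\section{Algorithm}
Theorem~\ref{thm:safe} suggests a small repair of the Q-learning target: take the greedy action only with a probability that depends on how likely the actor is to take it. The mixture $\sigma_s=(1-\lambda)\pi_s+\lambda\mathbf 1_a$ has $\chi^2(\sigma_s\|\pi_s)=\lambda^2(1-\pi(a|s))/\pi(a|s)$, which determines the largest admissible $\lambda$.

\begin{algorithm}[h]
\caption{Natural policy gradient with a limited greedy critic}\label{alg}
\begin{algorithmic}
\State Choose $0<\rho\le\sqrt{(1-\gamma)/\gamma}$, a step size $\eta$ and a parameter $\theta$. Set $Q=0$.
\For{$k=0,1,\dots$}
\State Set $\pi=\operatorname{softmax}\theta$ and $R=\nabla f(\mu^\pi)$.
\State At each $s$, pick $a_s\in\arg\min_aQ(s,a)$ and set $\lambda_s=\min\big\{1,\rho\sqrt{\pi(a_s|s)/(1-\pi(a_s|s))}\big\}$.
\State Evaluate the target $\sigma_s=(1-\lambda_s)\pi_s+\lambda_s\mathbf 1_{a_s}$, that is, set $Q=Q^\sigma$.
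\State Update $\theta\leftarrow\theta-\eta Q$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor}
Suppose $\nabla f$ is Lipschitz on $\mathcal K$. For every sufficiently small constant $\eta$, the iterates of Algorithm~\ref{alg} satisfy $\delta_{k+1}\le\delta_k$ and $\delta_k=O(\log k/k)$. The same holds for any other choice of targets with $\chi^2(\sigma_s\|\pi_s)\le\rho^2$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Discussion}
The convergence results that we know for convex utilities follow one of two routes. Some move the policy using its own gradient or Q-value \cite{zhang,perolat,lu}. Others compute best responses and mix them in occupancy space \cite{hazan,zahavy,geist}. The algorithm of \cite{kumar} feeds a best-response value to a policy gradient actor, and Theorem~\ref{thm:q} shows that this combination is unsound in general. The potential $K$ is the one used by Agarwal et al.\ \cite{agarwal} in Linear RL and by Perolat et al.\ \cite{perolat} in monotone mean field games, in both cases with $\sigma=\pi$.

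The closest work on greedy critics is that of Oren et al.\ \cite{oren}. They prove convergence for finite-horizon Linear RL, where the evaluated policy may be fully greedy. Our results determine how much of this freedom survives for convex utilities. General analyses of inexact critics give an error floor \cite{chenk}, or a condition on the critic's loss under which a step improves the policy \cite{vaswani}. Theorem~\ref{thm:safe} has no floor because the bias $\mathcal Bg$ is smaller than the update $z$ itself. Related off-policy expansions require $\ell_1$-distance below $(1-\gamma)/\gamma$ \cite{tang}, whereas our radius is $\sqrt{(1-\gamma)/\gamma}$ in the $\chi$-distance. Lemma~\ref{lem:var} is a variant of the total variance argument of \cite{azar}. Chen \cite{cheny} found cycles in tabular optimistic policy iteration for Linear RL, caused there by unequal update frequencies. Appendix~\ref{app:sharp} uses the classical fast--slow reduction of singular perturbation theory.

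Our results assume exact occupancies and values, and we do not analyze the sampled recursions of \cite{kumar}. The exact threshold is for the natural actor. The utilities in Theorems~\ref{thm:sharp} and~\ref{thm:q} are constructed for the purpose, and the limiting gap, though positive, can be small. We leave open whether the Q-learning critic also fails for the squared-distance and entropy utilities.

\begin{thebibliography}{99}
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{azar} M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
\bibitem{cheny} Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.
\bibitem{chenk} Z. Chen, S. Khodadadian, S. T. Maguluri. Finite-sample analysis of off-policy natural actor-critic with linear function approximation. arXiv:2105.12540, 2021.
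\bibitem{geist} M. Geist et al. Concave utility reinforcement learning: The mean-field game viewpoint. \emph{AAMAS}, 2022.
\bibitem{hazan} E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. \emph{ICML}, 2019.
\bibitem{kumar} N. Kumar, K. Wang, K. Levy, S. Mannor. Policy gradient for reinforcement learning with general utilities. arXiv preprint, 2022.
\bibitem{lu} M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.
\bibitem{oren} Y. Oren, M. Zanger, P. van der Vaart, M. M. \c{C}elikok, W. B\"ohmer, M. Spaan. Value improved actor critic algorithms. \emph{NeurIPS}, 2025.
\bibitem{perolat} J. Perolat et al. Scaling up mean field games with online mirror descent. arXiv:2103.00623, 2021.
\bibitem{tang} Y. Tang, M. Valko, R. Munos. Taylor expansion policy optimization. \emph{ICML}, 2020.
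\bibitem{vaswani} S. Vaswani, A. Kazemi, R. Babanezhad, N. Le Roux. Decision-aware actor-critic with function approximation and theoretical guarantees. arXiv:2305.15249, 2023.
\bibitem{zahavy} T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. \emph{NeurIPS}, 2021.
\bibitem{zhang} J. Zhang, A. Koppel, A. S. Bedi, C. Szepesv\'ari, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Local Coordinates}\label{app:local}
Suppose the states in a set $D$ have actions $0$ and $1$, and all other states have only action $0$. For $s\in D$ put
\[
p_s=\pi(1|s),\quad \sigma_s=\sigma(1|s),\quad y_s=\mu(s,1),\quad \Delta_s=Q^\sigma(s,1)-Q^\sigma(s,0).
\]
The vector $y$ is an affine coordinate on $\mathcal K$, and $p\mapsto y$ is a diffeomorphism. The log-odds $\ell_s$ of $p_s$ obey $\dot\ell_s=-m_s\Delta_s$. Here $m_s=1$ for the natural actor and $m_s=2w^\pi(s)p_s(1-p_s)$ for the vanilla actor. By \eqref{eq:bias}, the on-policy differences are
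\[
\Delta^\pi_s=\Delta_s+\sum_{j\in D}B_{sj}(p_j-\sigma_j)\Delta_j,\qquad
B_{s\cdot}=\gamma\big(P(\cdot|s,1)-P(\cdot|s,0)\big)(I-\gamma P^\pi)^{-1}.
\]
For a $\rho$-greedy critic, the product $(p_j-\sigma_j)\Delta_j$ is a linear function of $\Delta_j$ on each half-line.

Fix an interior policy $\bar\pi$ with coordinate $\bar y$. Freeze $m_s$ and $h_s=\sqrt{m_sd(s)p_s(1-p_s)}$ at their values for $\bar\pi$. Let $J$ be the Jacobian at $\bar\pi$ of $y$ with respect to the variables $h_s\ell_s/m_s$. For a convex function $\Phi$ and $\varepsilon>0$, define
\[
x=J^{-1}(y-\bar y)/\varepsilon,\qquad f=\varepsilon^2\Phi(x).
\]
Then $R(\cdot,0)=0$ and $R(\cdot,1)=\varepsilon J^{-\top}\nabla\Phi(x)$. The critic is positively homogeneous in $R$. Hence $\dot x=G(\pi,\nabla\Phi(x))$, where $G$ is continuous, positively homogeneous in its second argument, and independent of $\varepsilon$ and $\Phi$.

To compute $G(\bar\pi,r)$, take $R(\cdot,1)=J^{-\top}r$ and put $\zeta_s=h_s\Delta_s$. Then $G(\bar\pi,r)=-\zeta$. By \eqref{eq:pg}, $r_s=h_s\Delta^\pi_s$. Therefore $r=\Psi(\zeta)$, where
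\begin{equation}\label{eq:psi}
\Psi(\zeta)_s=\zeta_s+\sum_{j\in D}\frac{h_s}{h_j}B_{sj}(p_j-\sigma_j)\zeta_j
\end{equation}
and $\sigma_j$ is determined by the sign of $\zeta_j$. In both of our applications $\Psi$ is a homeomorphism. As $\varepsilon\to0$ we have $\pi\to\bar\pi$ uniformly for bounded $x$, so
\begin{equation}\label{eq:local}
\dot x=-\Psi^{-1}(\nabla\Phi(x))+o(1)\,|\nabla\Phi(x)|\qquad\text{uniformly for bounded }x.
\end{equation}

\section{A Planar Trap}\label{app:plane}
\begin{lemma}\label{lem:plane}
Let $\Psi:\mathbb R^2\to\mathbb R^2$ be linear with positive determinant on each closed quadrant. Suppose that $\langle\zeta,\Psi\zeta\rangle$ is negative somewhere, and is positive at all nonzero $\zeta$ outside one open quadrant. Then $\Psi$ is a homeomorphism, and there exist
\begin{itemize}
\item a strongly convex $F$ with locally Lipschitz gradient and $\min F=F(0)=0$,
\item positive $C^1$ functions $H_1,H_2$ on $\mathbb R^2\setminus\{0\}$, positively homogeneous of degree one,
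\item constants $a_1,a_2,c_0>0$ with $\{H_1\le a_1\}\subset\{H_2<a_2\}$,
\end{itemize}
such that the field $X=-\Psi^{-1}\circ\nabla F$ satisfies
\[
\langle\nabla H_1,X\rangle\ge c_0|x|\ \text{ on }\{0<H_1\le a_1\},\qquad \langle\nabla H_2,X\rangle<0\ \text{ on }\{H_2=a_2\}.
\]
\end{lemma}
Thus $X$ has no zero in the compact annulus $\mathcal N=\{H_1\ge a_1,\ H_2\le a_2\}$, and points strictly into it on its boundary. Both properties survive uniformly small perturbations of $X$.

\begin{proof}
\emph{Step 1: angles.} Each quadrant is mapped, preserving orientation, onto a sector of angle less than $\pi$. The four angles add up to a positive multiple of $2\pi$, hence to $2\pi$. So $\Psi$ and $G=-\Psi^{-1}$ are orientation-preserving piecewise linear homeomorphisms.

Let $\Omega$ be the rotation by $\pi/2$, and let $M$ be the matrix of $\Psi$ on the exceptional quadrant. If $\zeta\ne0$ and $\langle\zeta,\Psi\zeta\rangle=0$, then $M\zeta=\lambda\Omega\zeta$ for a real $\lambda$. The polynomial $\det(M-\lambda\Omega)$ is monic and quadratic, with constant term $\det M>0$. So all such $\lambda$ have the same sign, and after reflecting the plane we may assume $\lambda>0$. It follows that, whenever $G(r)\perp r$, the vector $G(r)$ is a positive multiple of $\Omega r$.

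Consequently, if $r$ has polar angle $\alpha$, then $G(r)$ has polar angle $\tau(\alpha)=\alpha+\vartheta(\alpha)$, where:
\begin{quote}
$(\ast)$ $\tau$ is increasing and bi-Lipschitz, and $\vartheta$ is $2\pi$-periodic with values in $(-\pi/2,3\pi/2)$, on both sides of $\pi/2$.
\end{quote}

\emph{Step 2: the shape of the level sets.} We construct the polar angle $\beta(\alpha)$ of the points at which the gradient will have polar angle $\alpha$. Choose $\alpha_0<\alpha_1<\alpha_2$ with $\vartheta<\pi/2$ on $[\alpha_0,\alpha_2]$ and $\tau(\alpha_2)-\tau(\alpha_0)<\pi$. Put
\[
U=\min\{\tau,\alpha+\pi/2\},\qquad L=\tau-\pi+c,
\]
with $c>0$ so small that $L\le U$ and $L(\alpha_0)<\alpha_0-\pi/2$. With $\chi=\min\{1,(\alpha-\alpha_0)/(\alpha_1-\alpha_0)\}$, define
\[
\beta_0=\max\{\tau(\alpha_2)-2\pi,\,L\}\ \text{ on }[\alpha_2-2\pi,\alpha_0],\qquad \beta_0=(1-\chi)L+\chi U\ \text{ on }[\alpha_0,\alpha_2].
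\]
Extend it by $\beta_0(\alpha+2\pi)=\beta_0(\alpha)+2\pi$. This function is Lipschitz and nondecreasing, and $L\le\beta_0\le U$. It equals $L$ at $\alpha_0$, and equals $U=\tau$ on $[\alpha_1,\alpha_2]$.

For $0<\epsilon<c/2$ and $s\in[0,1]$, let $\beta=(1-s)\beta_0+sU-\epsilon$ and $\psi=\beta-\alpha$. For every $s$,
\begin{equation}\label{eq:angles}
\epsilon\le\tau-\beta\le\pi-c/2,\qquad \tau-\beta=\epsilon\ \text{ on }[\alpha_1,\alpha_2],\qquad \psi\le\pi/2-\epsilon .
\end{equation}
At $s=1$ we have $\psi=\min\{\vartheta,\pi/2\}-\epsilon$. For small $\epsilon$ this stays away from $-\pi/2$, and it equals $\pi/2-\epsilon$ on a fixed interval. Hence $\int_0^{2\pi}\tan\psi>0$ for small $\epsilon$. At $s=0$ we have $\psi(\alpha_0)<-\pi/2$.

Now lower $s$ from $1$ until $\min\psi$ first reaches $-\pi/2$. The integral decreases continuously, and it tends to $-\infty$ because $\psi$ is Lipschitz. So some $s>0$ gives $|\psi|<\pi/2$ and $\int_0^{2\pi}\tan\psi=0$. Fix this $s$. Then $\beta$ is increasing and bi-Lipschitz.

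\emph{Step 3: an outward spiral.} The function $\nu(\alpha)=\exp\int_0^\alpha\tan\psi$ is $2\pi$-periodic. In polar coordinates $(\varrho,\alpha)$, define $F_1^*=\varrho^2\nu(\alpha)^2/2$. Its gradient is Lipschitz. Almost everywhere, its Hessian in the polar frame is
\[
\begin{pmatrix}\nu^2&\nu\nu'\\ \nu\nu'&\nu^2+\nu'^2+\nu\nu''\end{pmatrix},\qquad\text{with determinant }\ \nu^3(\nu+\nu'')=\frac{\nu^4\beta'}{\cos^2\psi}.
\]
This Hessian is bounded and uniformly positive definite. So the convex conjugate $F_1$ of $F_1^*$ is strongly convex and homogeneous of degree two, with Lipschitz gradient.

The gradient of $F_1^*$ has polar angle $\alpha+\arctan(\nu'/\nu)=\beta(\alpha)$. Hence, at a point $x$ of polar angle $\beta(\alpha)$, the field $G(\nabla F_1(x))$ has polar angle $\tau(\alpha)$. Regard $\tau-\beta\in(0,\pi)$ as a continuous periodic function of the polar angle $\beta$ of $x$. Along this field, $\dot\beta>0$ and $d\log|x|/d\beta=\cot(\tau-\beta)$. By \eqref{eq:angles}, the growth over one turn is
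\[
\Lambda=\int_0^{2\pi}\cot(\tau-\beta)\,d\beta\ge\big(\tau(\alpha_2)-\tau(\alpha_1)\big)\cot\epsilon-2\pi\cot(c/2),
\]
which is positive for small $\epsilon$. Define $H_1=|x|\exp\big(-\int_0^\beta[\cot(\tau-\beta)-\Lambda/2\pi]\,d\beta\big)$. Then $\frac d{dt}\log H_1=\Lambda\dot\beta/2\pi>0$, that is, $\langle\nabla H_1,G(\nabla F_1)\rangle>0$ away from the origin.

\emph{Step 4: closing the trap.} Steps 2 and 3 used only $(\ast)$. After a reflection, the field $-G$ has angle function $\pi-\vartheta(-\alpha)$, which also satisfies $(\ast)$. So there are $F_2,H_2$ of the same kind with $\langle\nabla H_2,G(\nabla F_2)\rangle<0$. Put $F=F_1+F_2^2$. Since $G$ is Lipschitz and positively homogeneous,
\[
X=G(\nabla F_1)+O(|x|^3)\ \text{ as }x\to0,\qquad X=2F_2\,G(\nabla F_2)+O(|x|)\ \text{ as }|x|\to\infty .
\]
Taking $a_1$ small and $a_2$ large completes the proof.
\end{proof}

\section{Sharpness of the Threshold}\label{app:sharp}
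\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The chain.} Take states $D=\{0,\dots,n\}$ and one absorbing state. Action $1$ moves from $i<n$ to $i+1$ with probability $\upsilon\in(0,1]$. Every other transition leads to the absorbing state. For now, start in state $0$. All states are reachable, so Appendix~\ref{app:local} applies.

Let $\bar\pi$ have $p_0\in(0,1)$, and $p_j=p:=1/(1+\rho^2)<\gamma$ for $j\ge1$. At these states the $\chi^2$-ball is $|\sigma_j-p|\le1-p$. Hence
\[
(p-\sigma_j)\zeta_j=p\,\phi(\zeta_j),\qquad \phi(\zeta)=\rho^2\zeta^-+\min\{1,\rho^2\}\,\zeta^+ .
\]
Put $\lambda=\sqrt{\gamma\upsilon p}$. Then $B_{ij}=\lambda^{2(j-i)}/p$ for $j>i$, and $B_{ij}=0$ for $j\le i$. Also $h_0^2=p_0(1-p_0)$, and $h_j^2=p_0(1-p)\lambda^{2j}$ for $j\ge1$. Write $\zeta=(\zeta_0,\zeta_c)$ and $b=\sqrt{(1-p_0)/(1-p)}$. Then \eqref{eq:psi} becomes
\[
\Psi(\zeta)=\Big(\zeta_0+b\sum_{j\ge1}\lambda^j\phi(\zeta_j),\ \ \Psi_c(\zeta_c)\Big),\qquad \Psi_c(\zeta_c)=\zeta_c+T\phi(\zeta_c),
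\]
where $T_{ij}=\lambda^{j-i}$ for $1\le i<j\le n$, and $T_{ij}=0$ otherwise. This map is triangular with unit diagonal, so it is a bi-Lipschitz homeomorphism.

Let $\omega=\rho^2\max_{|v|=1}v^\top Tv$, attained at a unit vector $v\ge0$. Since $\phi$ is $\rho^2$-Lipschitz and $T\ge0$,
\begin{equation}\label{eq:mono}
\langle\Psi_c(\zeta_c)-\Psi_c(\zeta_c'),\zeta_c-\zeta_c'\rangle\ge(1-\omega)|\zeta_c-\zeta_c'|^2 .
\end{equation}
At $\upsilon=1$ we have $\lambda>p$. Testing with the constant vector gives
\[
\liminf_{n\to\infty}\omega\ge\frac{\rho^2\lambda}{1-\lambda}>\frac{\rho^2p}{1-p}=1 .
\]
Fix $n$ with $\omega>1$ at $\upsilon=1$, and then fix $p_0$ with $b\rho^2n\le1$. As a function of $\lambda$, $\omega$ is continuous and vanishes at $0$. Let $\lambda^*>0$ be the first value at which $\omega=1$. The number $k=b\sum_j\lambda^jv_j$ lies in $[b\lambda^n,bn]$. So, choosing $\upsilon$ with $\lambda$ slightly below $\lambda^*$, we obtain
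\begin{equation}\label{eq:tune}
0<4(1-\omega)<(k\rho^2)^2\le1 .
\end{equation}

\emph{The plane.} Let $E$ be spanned by $(1,0)$ and $(0,v)$, and let $\Pi_E$ and $\Pi_\perp$ be the orthogonal projections onto $E$ and $E^\perp$. In this basis, $\Psi_E=\Pi_E\Psi|_E$ is
\[
\Psi_E(\zeta_0,u)=\big(\zeta_0+k\phi(u),\ u+\omega\phi(u)/\rho^2\big).
\]
Both of its linear pieces have positive determinant. For $u\ge0$, the form $\langle\zeta,\Psi_E\zeta\rangle$ is at least $\zeta_0^2-|\zeta_0|u+u^2$. For $u\le0$, it equals $\zeta_0^2+k\rho^2\zeta_0|u|+(1-\omega)u^2$. By \eqref{eq:tune}, Lemma~\ref{lem:plane} applies, with exceptional quadrant $\{\zeta_0<0,\ u<0\}$. Let $F$, $X$ and $\mathcal N$ be as in that lemma.

\emph{The other directions.} Write $x=x_E+x_\perp$ and take $\Phi(x)=F(x_E)+\frac N2|x_\perp|^2$ with $N\ge1$. Then $f$ is strongly convex on $\mathcal K$, with minimizer $\bar y$ and $f^*=0$. Define
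\[
\zeta^*=\Psi_E^{-1}(\nabla F(x_E))=-X(x_E),\qquad \xi=Nx_\perp-\Pi_\perp\Psi(\zeta^*),\qquad \zeta=\Psi^{-1}(\nabla\Phi(x)).
\]
Then $\xi=\Psi(\zeta)-\Psi(\zeta^*)$. Since $\xi\perp E$, it is orthogonal to $\zeta^*$ and its first coordinate vanishes. By \eqref{eq:mono} and the Lipschitz continuity of $\Psi_c$,
\[
\langle\xi,\zeta\rangle=\langle\xi,\zeta-\zeta^*\rangle\ge(1-\omega)|\zeta_c-\zeta_c^*|^2\ge c_1|\xi|^2
\]
for some $c_1>0$.

Consider the compact set $\mathcal T=\{x_E\in\mathcal N,\ |\xi|\le\eta\}$, with $\eta\le1$. It has nonempty interior. On it, $x$ and $\nabla\Phi(x)$ are bounded uniformly in $N$, and $\zeta^*$ is a Lipschitz function of $x_E$. So \eqref{eq:local} gives, almost everywhere in time,
\[
\dot x_E=X(x_E)+O(\eta)+o(1),\qquad \frac d{dt}|\xi|\le-N\big(c_1|\xi|-o(1)\big)+O(1),
\]
with constants independent of $N$. Choose $\eta$ small, then $N$ large, then $\varepsilon$ small. Then $\dot x_E$ is nonzero on $\mathcal T$ and points into $\mathcal N$ on its boundary, and $|\xi|$ decreases whenever $|\xi|\ge\eta/2$. So $\mathcal T$ is forward invariant and contains no rest point. A trajectory in $\mathcal T$ therefore has no limit, and it satisfies $f\ge\varepsilon^2\min_{\mathcal N}F>0$.

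Finally, replace the initial distribution by a nearby one with full support, keeping $J$ and recomputing $\bar y$. The map $G$ is jointly continuous in $q$ and its other arguments, so this change only adds to the $o(1)$ term in \eqref{eq:local}.
\end{proof}

\section{Q-Learning Critic}\label{app:q}
\begin{proof}[Proof of Theorem~\ref{thm:q}]
\emph{Two coupled states.} Label the actions so that $P(\cdot|u,1)\ne P(\cdot|u,0)$ at some state $u$. At the policy that always plays $0$, the row $B_{u\cdot}$ is nonzero and its entries sum to zero. So $B_{uv}\ne0$ for some $v\ne u$. Call the pairs $(u,1)$, $(v,1)$ and all $(s,0)$ \emph{live}, and call all other pairs \emph{dead}. We first delete the dead pairs and apply Appendix~\ref{app:local} with $D=\{u,v\}$.

On each quadrant the target $\sigma$ is deterministic, and $\Psi$ is similar to the $2\times2$ matrix $I+B\operatorname{diag}(p-\sigma)$. By the matrix determinant lemma,
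\[
\det\big(I+B\operatorname{diag}(p-\sigma)\big)=\frac{\det(I-\gamma P^\sigma)}{\det(I-\gamma P^\pi)}>0 .
\]
At $p=0$ this also shows that $1-B_{uu}>0$ and $1-B_{vv}>0$.

Fix a large $k$, and let $p_u,p_v\to0$ with $h_u/h_v=k$. This is possible because $h_u/h_v$ stays bounded when $p_v=p_u\to0$, and tends to infinity when $p_v\to0$ with $p_u$ fixed. Uniformly on the unit circle, $\langle\zeta,\Psi\zeta\rangle$ tends to
\[
\zeta_u^2-B_{uu}(\zeta_u^-)^2+\zeta_v^2-B_{vv}(\zeta_v^-)^2+kB_{uv}\zeta_u\zeta_v^-+k^{-1}B_{vu}\zeta_v\zeta_u^- ,
\]
with $B$ evaluated at $p=0$. The first four terms are at least a positive constant times $|\zeta|^2$. The fifth is nonnegative outside the quadrant $\{\zeta_v<0,\ B_{uv}\zeta_u<0\}$. So, for large $k$, the form is positive outside this quadrant and negative on its diagonal.

Hence Lemma~\ref{lem:plane} applies at an interior policy $\bar\pi$, and $\bar p_v$ can be taken as small as we like. Take $\Phi=F$ and $\varepsilon$ small. By \eqref{eq:local}, the true field $\dot x$ is nonzero on $\mathcal N$ and points strictly into it. It also satisfies $\dot H_1\ge c_0|x|/2$ on $\{0<H_1\le a_1\}$.

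\emph{Restoring the dead pairs.} In the original MDP, keep $x$ as the same affine function of $(\mu(u,1),\mu(v,1))$, and let
\[
f(\mu)=\varepsilon^2F(x)+\sum_{(s,a)\text{ dead}}\Big(C\mu(s,a)+\tfrac12\mu(s,a)^2\Big).
\]
The entries $\mu(s,a)$ with $a\ne0$ are affine coordinates on $\mathcal K$. So $f$ is strongly convex on $\mathcal K$, with $\pi^*=\bar\pi$ and $f^*=0$.

Let $M_0$ bound $|R|$ on live pairs over all of $\mathcal K$, and put $M=(M_0+1)/(1-\gamma)$. Neither constant depends on $C$. We have $-M_0/(1-\gamma)\le V^*\le0$. Hence $|Q^*|\le M$ on live pairs and $|Q^*-C|\le M$ on dead pairs. Take $C>4M$. Dead actions are then never greedy, so $Q^*$ on live pairs is the same as in the reduced MDP.

\emph{Part (a).} Let $\bar\theta(s)$ be the mean of the live parameters at $s$. Suppose that $\theta(s,a)-\bar\theta(s)\le-L$ for every dead pair, with $L$ large. Then each dead action has probability at most $e^{-L}$, and we may assume that their total at each state is at most $1/2$.

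These inequalities persist. For the natural actor, $\theta(s,a)-\bar\theta(s)$ has derivative at most $2M-C<0$. For the vanilla actor, $z(s,a)\ge C/2-2M>0$ on dead pairs, so their parameters decrease. Since $\sum_a\theta(s,a)$ is conserved, $\bar\theta(s)$ does not decrease.

The velocity $\dot x$ is a continuous function of $\pi$ on the closed set of policies. It equals the reduced field when the dead probabilities vanish. So, for large $L$, it is still nonzero on $\mathcal N$ and still points strictly into it. The inequalities above, together with $x\in\mathcal N$, thus define a forward invariant set of parameters with nonempty interior. On this set $f\ge\varepsilon^2\min_{\mathcal N}F>0$. If $\pi_t$ had a limit, then $\dot x$ would tend to a nonzero vector, which is impossible because $x$ is bounded.

\emph{Part (b).} There are no dead pairs. If $\pi_0\ne\bar\pi$, the bound on $\dot H_1$ gives $H_1\ge a_1$ for all large times. So $\liminf f>0$.

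Suppose $\pi_t$ had a limit. Then $Q^*$ would converge too. At each state, the log-odds $\dot\ell_s=-m_s\Delta_s$ would drive to zero the probability of an action that is not greedy in the limit. The limit policy would be greedy for its own $Q^*$, hence optimal for its own pseudo-reward. By convexity it would minimize $f$, a contradiction.

\emph{Part (c).} On the given bounded set, the ratio $\hat p=\pi(1|v)/(\pi(0|v)+\pi(1|v))$ is bounded below. Choose $\bar p_v$ so small that $\hat p>4\bar p_v$ initially. Choose $\varepsilon$ so small that $p_v<2\bar p_v$ on $\{H_1\le a_1\}$ in the reduced MDP. The live log-odds move at speed at most $2M$. So there is $t_0>0$, independent of $C$, such that $\hat p>3\bar p_v$ at time $t_0$.

The dead probabilities are $O(e^{-(C-2M)t})$, uniformly over the bounded set. The velocity $\dot x$ differs from the reduced field by at most a constant times $C$ times these probabilities. So, for large $C$, we have $H_1>a_1$ at time $t_0$, and afterwards $\dot H_1>0$ whenever $H_1=a_1$. Thus $\liminf f>0$. A limit of $\pi_t$ is excluded as in part (b), because $\frac d{dt}\log\frac{\pi(a|s)}{\pi(a'|s)}=Q^*(s,a')-Q^*(s,a)$.
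\end{proof}

\section{Discrete Steps}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor}]
Below, $C$ and $C'$ denote constants independent of $k$ and $\eta$. The update is $\pi_{k+1}\propto\pi_ke^{-\eta z}$, and $z$ is uniformly bounded. For $\eta\|z\|_\infty\le1$,
\[
1\le\langle\pi_s,e^{-\eta z(s,\cdot)}\rangle\le1+\eta^2\langle\pi_s,z(s,\cdot)^2\rangle,\qquad \sum_s\langle\pi_s,z(s,\cdot)^2\rangle\le\|z\|^2/q_{\min}.
\]
So both $\|\pi_{k+1}-\pi_k+\eta\pi_kz\|_1$ and $\|\pi_{k+1}-\pi_k\|_1^2$ are at most $C\eta^2\|z\|^2$. The map $\pi\mapsto f(\mu^\pi)$ has a Lipschitz gradient. Hence, for small $\eta$, inequality \eqref{eq:descent} gives
\[
\delta_{k+1}\le\delta_k-\eta\kappa\|z\|^2+C\eta^2\|z\|^2\le\delta_k-\tfrac12\eta\kappa\|z\|^2 .
\]
We may assume that all $\delta_k$ are positive. By \eqref{eq:kl} and the boundedness of $z$,
\begin{align*}
K_{k+1}-K_k&=\eta\langle\mu^*,z\rangle+\sum_sd^*(s)\log\langle\pi_s,e^{-\eta z(s,\cdot)}\rangle\le-\eta\delta_k+C\eta\|z\|\\
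&\le-\tfrac12\eta\delta_k+C'\,\frac{\delta_k-\delta_{k+1}}{\delta_k}\le-\tfrac12\eta\delta_k+C'\log\frac{\delta_k}{\delta_{k+1}} .
\end{align*}
Summing gives $\eta k\delta_k\le2K_0+2C'\log(\delta_0/\delta_k)$, and therefore $\delta_k=O(\log k/k)$.
\end{proof}

\end{document}
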